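\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{algorithm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Rbb}{\mathbb R}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\Kbb}{\mathbb K}
\newcommand{\Lbb}{\mathbb L}
\newcommand{\Mbb}{\mathbb M}
\newcommand{\Fbb}{\mathbb F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Tc}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\eone}{{\bf e}_1}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf UIO-based fault diagnosis from faulty historical data}
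\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven designs of residual generators based on unknown-input observers assume that the historical data are fault-free. We ask how long the record must be when up to $s\ge1$ of its samples, at unknown times, are hit by actuator faults.
The system has $n$ states, $m$ inputs and $r$ unmeasured disturbances. It is reachable from the input, and its input and disturbance directions are linearly independent. States are recorded without noise, the input and the initial state are random, and every nontrivial linear combination of the disturbances is nonzero more than $2s$ times, which is a necessary condition.
Set $q=n+m+r$. Against causal faults, $q+2s$ samples are necessary and sufficient to determine the fault-free behaviour almost surely. Against faults that may depend on future inputs, $q+(m+1)s+1$ samples are sufficient. They are also necessary if the state matrix is cyclic and the first $n+r-1$ disturbance samples span $\Rbb^r$, so that the tolerable fraction of faulty samples drops from $1/2$ to $1/(m+1)$.
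Under the same hypotheses we find the exact length for every preview or delay with which the fault may depend on the input. A randomised algorithm extracts the fault-free samples and, whenever a residual generator exists, returns one.
\end{abstract}

\section{Introduction}
Unknown-input observers (UIOs), dead-beat observers and input estimators can now be designed directly from recorded trajectories \cite{Turan,Disaro,Bharti,Breukelman}. Fattore and Valcher \cite{FV} brought this approach to fault diagnosis. From a record of inputs, states and outputs, they decide whether a dead-beat UIO-based residual generator can identify every actuator fault, and they construct one. The record may be affected by disturbances, but it must contain no faults. This requirement is somewhat circular, since the natural tool to verify it is the fault detector that one is trying to build. We therefore ask how many samples are needed when the record itself is faulty.

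Learning from corrupted data has been studied from several sides. Conditions on given data for exact recovery in spite of outliers can be found in \cite{Bako,Yan}. Lavaei and coauthors \cite{Feng,Yalcin,Kim} showed that convex estimators identify a linear system exactly under intermittent attacks. Their sample complexity bounds assume regularly spaced or random attack times, and allow for more corrupted than clean samples if the attack values are suitably restricted. Short experiments in the absence of faults are the subject of \cite{vanWaardeOnline,Peregudin}, and \cite{Wang} deals with the loss of excitation caused by bounded disturbances. To our knowledge, the exact record length for faults with arbitrary times and values has not been determined, even without disturbances.

Coding theory suggests an answer. A linear relation with $q$ coefficients and fixed regressors in general position can be recovered from $q+2s$ samples containing $s$ errors, and no fewer will do \cite{Singleton}. An actuator fault, however, does more than spoil one sample. It enters the state, and it can steer the system so that later, fault-free samples carry no new information. How far this can go depends on what the fault ``knows'' about the input.

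We let the fault at time $k$ depend on the inputs up to time $k+h$. With $q=n+m+r$ and at most $s\ge1$ faulty samples, the critical lengths for $h\ge0$ are
\begin{center}
\begin{tabular}{ll}
$h=0$: & $q+2s$,\\
$0<h<m$: & $q+(h+1)s+1+\max\{s-m,0\}$,\\
$h\ge m$: & $q+(m+1)s+1$,
\end{tabular}
\end{center}
and formula \eqref{eq:Nh} covers $h<0$ as well. We prove that these lengths are sufficient for reachable systems with independent input and disturbance directions, given noise-free state records, a random input and initial state, and a disturbance that meets a necessary richness condition. They are also necessary when $h\le0$. When $h>0$, they are necessary if the state matrix is cyclic and the first $n+r-1$ disturbance samples span $\Rbb^r$.

Classifying errors by the information on which they may depend is an idea from coding theory \cite{Dey}, and dimension counting is a familiar tool for generic identifiability \cite{Sontag}. A single global count settles sufficiency for $h\ge m$, but it cannot see causality. Our main technical step, Lemma~\ref{lem:count}, carries out the count along the time axis.

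Section~\ref{sec:PS} describes the set-up. Section~\ref{sec:MB} proves the upper and lower bounds, which are collected in Theorem~\ref{thm:main}. Section~\ref{sec:DD} turns them into a design procedure that uses only the data, and gives an example. Three auxiliary lemmas are in the Appendix.

{\bf Notation}.
FRR and FCR stand for full row rank and full column rank, $\col(\cdot)$ stacks its arguments, and $\eone$ is the first canonical vector of $\Rbb^m$. $M_S$ is the submatrix formed by the columns of $M$ with indices in $S$. If $M$ is FRR, $M^\dag=M^\top(MM^\top)^{-1}$. A square matrix is {\em cyclic} if its minimal and characteristic polynomials coincide, as happens when its eigenvalues are distinct.\\
Given a subfield $\Fbb$ of $\Rbb$ and a real array $\theta$, $\Fbb(\theta)$ is the field generated by $\Fbb$ and the entries of $\theta$. We write $t_\theta(\Fbb)$ for its transcendence degree over $\Fbb$, namely the largest number of entries of $\theta$ that are algebraically independent over $\Fbb$ \cite[Ch.~VIII]{Lang}. A vector is {\em generic over $\Fbb$} if all its entries are algebraically independent over $\Fbb$.

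\section{Fault Diagnosis from Faulty Data: Problem Statement}\label{sec:PS}
As in \cite{FV}, the system $\Sigma$ is
\begin{subequations}\label{eq:sys}
\begin{align}
x(k+1)&=Ax(k)+Bu(k)+Ed(k)+Bf(k),\\
y(k)&=Cx(k),\qquad k\in\mathbb Z_+,
\end{align}
\end{subequations}
with state $x(k)\in\Rbb^n$, input $u(k)\in\Rbb^m$, output $y(k)\in\Rbb^p$, disturbance $d(k)\in\Rbb^r$ and actuator fault $f(k)\in\Rbb^m$. The dimensions $n,m\ge1$ and $r\ge0$ are known, the matrices are not, and $q\doteq n+m+r$.

\begin{assumption}\label{ass:sys}
The system is such that
\begin{enumerate}[label={\textbf{\Alph*.}}]
\item $[B\ \ E]$ is FCR;
\item the pair $(A,B)$ is reachable.
\end{enumerate}
\end{assumption}
Part A is implied by $\rank[CB\ \ CE]=m+r$, one of the solvability conditions in \cite{FV}. Part B allows the input to excite the state without help from the disturbance.

\begin{assumption}\label{ass:exp}
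The vectors $x(0),u(0),u(1),\dots$ are random and independent, and each has a density. The disturbance $d$ is an arbitrary fixed sequence.
\end{assumption}
A random disturbance that is independent of $x(0)$ and $u$ is covered by conditioning on it.

Let $h\in\mathbb Z\cup\{\pm\infty\}$. We say that the fault has {\em preview $h$} if each $f(k)$ is a Borel function of $x(0)$ and of the inputs $u(j)$, $j\le k+h$. These functions may depend in any way on $\Sigma$ and $d$, and they determine both the times and the values of the fault. A fault unrelated to the input has preview $-\infty$. An actuator that intermittently sticks, saturates or loses effectiveness gives preview $0$, and we call such faults {\em causal}. Positive previews describe an attacker who can read a command buffer or has obtained the test signal in advance.

The {\em record} consists of the $N$ samples
$$w_k\doteq\col(u(k),x(k),x(k+1)),\quad k\in\Tc,$$
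where $\Tc\doteq\{0,\dots,N-1\}$, and of the corresponding outputs. For the analysis we also need the unmeasured vectors
$$v_k\doteq\col(u(k),d(k),x(k)).$$
We let $W$, $V$, $F$ and $D_p$ be the matrices with columns $w_k$, $v_k$, $f(k)$ and $d(k)$, $k\in\Tc$. The set of faulty times $\Phi\doteq\{k\in\Tc: f(k)\ne0\}$ is unknown. Throughout the paper $|\Phi|\le s$, where $s\ge1$ is a known bound.

The fault-free transitions of $\Sigma$ form the $q$-dimensional subspace
$$\Hc\doteq\{\col(u,x,Ax+Bu+Ed): u,x,d\ \text{arbitrary}\}.$$
In \cite{FV} it is assumed that $F=0$ and $V$ is FRR, so that $\im W=\Hc$. Here $\Hc$ has to be recovered. A triple $(A',B',E')$ of the same sizes as $(A,B,E)$, with $[B'\ E']$ FCR, is {\em compatible} with the record if it generates $W$ for some disturbance and some fault with at most $s$ nonzero samples. In the spirit of \cite{Informativity}, the record is {\em informative} if all compatible triples have the same fault-free subspace. Our goals are:
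\begin{itemize}
\item[i)] to find the least $N$ such that, for every fault with preview $h$, the record is almost surely informative;
\item[ii)] to obtain a residual generator from such a record.
\end{itemize}

\section{Model Based Analysis}\label{sec:MB}
Assumptions~\ref{ass:sys} and \ref{ass:exp} are in force from now on.

\subsection{Informative records}
Since $[B\ E]$ is FCR, $w_k$ is the image of $\col(v_k,f(k))$ under a fixed injective linear map. Hence $w_k\in\Hc$ if and only if $f(k)=0$, and
\begin{equation}\label{eq:rankW}
\rank W_S=\rank\col(V_S,F_S),\qquad S\subseteq\Tc.
\end{equation}

\begin{lemma}\label{lem:inf}
\begin{enumerate}[label={\roman*)}]
\item Suppose that $N>s$ and that, for every $S\subseteq\Tc$ with $|S|=N-s$, $V_S$ is FRR and no $G\neq0$ satisfies $F_S=GV_S$. Then the record is informative. Moreover, for every such $S$,
\begin{equation}\label{eq:test}
\rank W_S\le q\ \Leftrightarrow\ F_S=0\ \Leftrightarrow\ \im W_S=\Hc.
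\end{equation}
\item Suppose that $G=[G_u\ G_d\ G_x]\in\Rbb^{m\times q}$ is nonzero, $I_m+G_u$ is nonsingular, and $F-GV$ has at most $s$ nonzero columns. Then the record is not informative.
\end{enumerate}
\end{lemma}
\begin{proof}
i) By \eqref{eq:rankW}, $\rank W_S\ge q$, with equality if and only if $F_S=GV_S$ for some $G$, that is, if and only if $F_S=0$. This gives \eqref{eq:test}. The fault-free subspace $\Hc'$ of a compatible triple has dimension $q$ and contains $N-s$ columns of $W$. By \eqref{eq:test} these columns span $\Hc$, so $\Hc'=\Hc$.

ii) Consider the triple
\begin{equation}\label{eq:alt}
(A+BG_x,\ B(I_m+G_u),\ E+BG_d).
\end{equation}
Its matrix $[B'\ E']$ equals $[B\ E]$ times a nonsingular block triangular matrix, so it is FCR. The triple generates $W$ with the disturbance $d$ and the fault $(I_m+G_u)^{-1}(f(k)-Gv_k)$, hence it is compatible. Its fault-free subspace is the image of $\{\col(v,Gv):v\in\Rbb^q\}$ under the injective map above, and therefore differs from $\Hc$.
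\end{proof}

\begin{remark}\label{rem:nogen}
In case ii) the design problem itself is unsolvable. By \cite[Sec.~III]{FV}, the matrices of a residual generator that identifies the faults satisfy, with $Q\doteq I_n-D_{UIO}C$,
$$QB=B^u_{UIO},\quad QE=0,\quad QA=A_{UIO}Q+B^y_{UIO}C,$$
and $CB^u_{UIO}$ is FCR. If the same matrices worked for \eqref{eq:alt}, subtraction would give $B^u_{UIO}G=0$, hence $G=0$. All our lower bounds are obtained through case ii).
\end{remark}

Lemma~\ref{lem:inf} leads us to count the times at which a scalar signal $\delta v_k$ can take prescribed values, where $\delta=[\delta_u\ \delta_d\ \delta_x]$ is a row vector. Number the terms of the sequence
$$\delta_u,\ \delta_xB,\ \delta_xAB,\ \delta_xA^2B,\dots$$
from $0$. The {\em relative degree} $\tau$ of $\delta$ is the index of the first nonzero term, and we denote that term by $\gamma$. By reachability, $\tau=\infty$ if and only if $\delta_u=0$ and $\delta_x=0$. The vectors with $\tau\ge\ell$ form a subspace $\Dc_\ell$, whose dimension $q_\ell$ is given by $q_0=q$, $q_1=n+r$, $q_\infty=r$ and
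$$q_\ell=n+r-\rank[B\ \ AB\ \cdots\ A^{\ell-2}B],\qquad \ell\ge2.$$
The critical record length will turn out to be
\begin{equation}\label{eq:Nh}
N_h\doteq\begin{cases}
q+s+1, & h<0,\ q_{-h}=0,\\
\max\{q+s+1,\,q_{-h}+2s\}, & h\le0,\ q_{-h}>0,\\
q+(h+1)s+1+(s-m)^+, & 0<h<m,\\
q+(m+1)s+1, & h\ge m,
\end{cases}
\end{equation}
where $a^+=\max\{a,0\}$. Note that $N_0=q+2s$. We measure the richness of the disturbance by
$$\rho\doteq\min_{c\ne0}\ |\{k\in\Tc: c\,d(k)\ne0\}|,$$
with $c\in\Rbb^{1\times r}$, and we set $\rho=\infty$ if $r=0$.

Let $\Kbb$ be the countable field generated by the entries of $A$, $B$, $E$ and of all the $d(k)$. For finite $\tau$, set $\eps\doteq\min\{\tau,1\}$. Iterating \eqref{eq:sys} gives, for $j\ge0$ and $0\le k<\tau$,
\begin{align}
\delta v_{j+\tau}&=\gamma\,[u(j)+\eps f(j)]+\delta_xA^\tau x(j)+(*),\label{eq:late}\\
\delta v_k&=\delta_xA^kx(0)+(*),\label{eq:early}
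\end{align}
where $(*)$ denotes disturbance terms, which belong to $\Kbb(\delta)$.

\begin{lemma}\label{lem:ind}
If $\tau$ is finite, then $q_\tau\le q-\tau$. Moreover, if $d$ and $f$ are regarded as constants, $\delta v_0,\delta v_1,\dots$ are affine functions of $x(0),u(0),u(1),\dots$ with linearly independent linear parts.
\end{lemma}
\begin{proof}
The vectors $[0\ \ 0\ \ \delta_xA^i]$, $0\le i<\tau$, have relative degrees $\tau,\tau-1,\dots,1$, and vectors of relative degree $0$ exist. So the inclusions $\Dc_0\supset\dots\supset\Dc_\tau$ are strict, and the rows $\delta_xA^k$ in \eqref{eq:early} are linearly independent. By \eqref{eq:late}, each later function $\delta v_{j+\tau}$ is the first one that involves $u(j)$.
\end{proof}

\subsection{Records that are long enough}
Let $\Mbb_j$ be the field generated over $\Kbb$ by $x(0)$, the $u(i)$ with $i<j$, and the $f(i)$ with $i<j-h$. All these generators are functions of $x(0),u(0),\dots,u(j-1)$. By Lemma~\ref{lem:gen} in the Appendix, almost surely the following hold for all $j\ge0$:
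\begin{itemize}[leftmargin=9mm]
\item[(G1)] $\col(x(0),u(0),\dots,u(j))$ is generic over $\Kbb$;
\item[(G2)] $u(j)$ is generic over $\Mbb_j$.
\end{itemize}
In this subsection we fix an outcome with these properties. The arguments are then deterministic, so $\delta$ may depend on the whole record.

We write $t$ for $t_\delta$. One can think of $t(\Fbb)$ as the number of degrees of freedom left in $\delta$ once the elements of $\Fbb$ are known. Lemma~\ref{lem:drop} in the Appendix says that each independent linear equation imposed on a generic vector uses up one of them. Since $\Dc_\tau$ is defined by linear equations over $\Kbb$,
\begin{equation}\label{eq:budget}
t(\Kbb)\le q_\tau\le q-\eps m,
\end{equation}
and $t(\Kbb)\le q_\tau-1$ if one entry of $\delta$ equals $1$.

\begin{lemma}\label{lem:easy}
Let $\delta$ have finite relative degree $\tau$, let $\lambda\in\Qbb^{1\times m}$, and suppose that $\delta v_k=\lambda f(k)$ for all $k\in S\subseteq\Tc$. Then
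\begin{enumerate}[label={\roman*)}]
\item $|S|\le t(\Kbb)+ms$;
\item if $\tau<-h$, then $|S|\le q$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Put $\theta=(\delta,F)$. As $F$ has at most $ms$ nonzero entries, $t_\theta(\Kbb)\le t(\Kbb)+ms$. By Lemma~\ref{lem:ind}, the vector in (G1), with $j=N-1$, satisfies $|S|$ independent linear equations over $\Kbb(\theta)$. Lemma~\ref{lem:drop} gives $|S|\le t_\theta(\Kbb)$.

ii) Let $k=j+\tau\in S$ with $j\ge0$. Since $j\le k<j-h$, the entries of $x(j)$, $f(j)$ and $f(k)$ lie in $\Mbb_j$. So \eqref{eq:late} gives $\gamma u(j)\in\Mbb_j(\delta)$. By (G2) and Lemma~\ref{lem:drop}, $t(\Mbb_{j+1})\le t(\Mbb_j)-1$. There are at least $|S|-\tau$ such $j$, whence $|S|-\tau\le t(\Kbb)\le q_\tau\le q-\tau$.
\end{proof}

For $h<m$ we need a finer count. Let $\Kbb_j$ be the field generated over $\Mbb_j$ by the $f(i)$ with $i<j$. It contains the entries of $x(j)$, and it equals $\Mbb_j$ if $h\le0$. Given $\delta$ with finite $\tau$, set
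$$\Lbb_j\doteq\begin{cases}\Kbb_j(u(j)),&\tau=0,\\ \Kbb_j,&\tau\ge1.\end{cases}$$
Then $\Kbb_j\subseteq\Lbb_j\subseteq\Kbb_{j+1}$ and $\delta v_j\in\Lbb_j(\delta)$. Let $\Psi$ be the set of $j\in\Tc$ for which some entry of $f(j)$ is transcendental over $\Lbb_j$. Clearly $\Psi\subseteq\Phi$, and $\Psi$ is empty if $h<0$. The next lemma shows that only the faults in $\Psi$ can create additional zeros of $\delta v_k$.

\begin{lemma}\label{lem:count}
Let $h<m$ and let $\delta$ have finite relative degree. Let $R\subseteq\Tc$ and $P\subseteq\Psi\setminus R$ be such that
\begin{itemize}
\item $\delta v_k=0$ for all $k\in R$;
\item for all $j\in P$, $\delta v_j$ belongs to $\Kbb_{j+1}$ and is transcendental over $\Lbb_j$.
\end{itemize}
Then
\begin{equation}\label{eq:count}
|R|+|P|\le t(\Kbb)+(h+\eps)|\Psi|,
\end{equation}
where the last term is read as $0$ if $h<0$.
\end{lemma}
\begin{proof}
Call $k\in R$ {\em steered} if $1-\eps\le k-\tau-i\le h$ for some $i\in\Psi$. The number of steered times is at most the last term of \eqref{eq:count}. Along the chain $\Kbb\subseteq\Kbb_0\subseteq\Kbb_1\subseteq\cdots$ the quantity $t$ is nonincreasing and nonnegative. It suffices to assign a separate unit decrease of $t$ to each unsteered element of $R$ and to each element of $P$.

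{\em Times $k\in R$ with $k<\tau$.} By \eqref{eq:early} and Lemma~\ref{lem:ind}, they impose independent linear equations over $\Kbb(\delta)$ on $x(0)$. By (G1) and Lemma~\ref{lem:drop}, their number is at most $t(\Kbb)-t(\Kbb_0)$.

{\em Unsteered times $k=j+\tau\in R$ with $j\ge0$.} No $i$ with $j-h\le i<j$ belongs to $\Psi$. For each such $i\ge0$, $f(i)$ is therefore algebraic over $\Lbb_i$, which is contained in the field generated by $\Mbb_j$ and $f(0),\dots,f(i-1)$. By induction on $i$, $\Kbb_j$ is algebraic over $\Mbb_j$. Hence, by (G2), $u(j)$ is generic over $\Kbb_j$. If $\eps=1$, then $j\notin\Psi$ too, so $f(j)$ is algebraic over $\Kbb_j$. In both cases $\omega\doteq u(j)+\eps f(j)$ is generic over $\Kbb_j$ and has entries in $\Kbb_{j+1}$. By \eqref{eq:late}, $\gamma\omega\in\Kbb_j(\delta)$, and Lemma~\ref{lem:drop} gives
\begin{equation}\label{eq:step}
t(\Kbb_{j+1})\le t(\Kbb_j)-1.
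\end{equation}

{\em Times $j\in P$.} The scalar $\omega\doteq\delta v_j$ is generic over $\Lbb_j$, and it belongs to both $\Kbb_{j+1}$ and $\Lbb_j(\delta)$. Lemma~\ref{lem:drop} gives $t(\Kbb_{j+1})\le t(\Lbb_j)-1$, which implies \eqref{eq:step}.

Finally, no index $j$ occurs in both of the last two cases. Indeed, in the former, $j\in R$ if $\tau=0$, and $j\notin\Psi$ if $\tau\ge1$.
\end{proof}

\begin{proposition}\label{prop:zeros}
Let $\delta$ have finite relative degree $\tau$, and let $R=\{k\in\Tc:\delta v_k=0\}$. Then $|R|\le N_h-s-2$. If $h<0$ or $h=\tau=0$, then also $|R|\le q_\tau-1$.
\end{proposition}
\begin{proof}
Scale $\delta$ so that one entry equals $1$. If $h\ge m$, Lemma~\ref{lem:easy}~i) with $\lambda=0$ gives $|R|\le q-1+ms=N_h-s-2$. If $h<m$, apply Lemma~\ref{lem:count} with $P=\emptyset$. For $h<0$ or $h=\tau=0$ it gives $|R|\le q_\tau-1\le q-1\le N_h-s-2$. In the remaining cases it gives
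$$|R|\le q-1+hs+\eps(s-m).$$
For $0<h<m$ this is at most $N_h-s-2$ by \eqref{eq:Nh}. For $h=0$ and $\eps=1$ it is at most $q+s-2=N_0-s-2$.
\end{proof}

\begin{proposition}\label{prop:suff}
Let $\rho>2s$ and $N\ge N_h$. For every fault with preview $h$, the hypothesis of Lemma~\ref{lem:inf}~i) holds almost surely.
\end{proposition}
\begin{proof}
Assume (G1) and (G2), and let $|S|=N-s$. Since $\rho>2s$, a nonzero $\delta$ that annihilates at least $N-2s$ columns of $V$ has finite relative degree. So $\delta V_S=0$ with $\delta\ne0$ would contradict Proposition~\ref{prop:zeros}, and $V_S$ is FRR.

Suppose now that $F_S=GV_S$ with $G\neq0$. We first select a suitable combination of the rows of $G$. For $j\in\Tc$ and $\Fbb\in\{\Kbb_j,\Kbb_j(u(j))\}$, the $\lambda\in\Qbb^{1\times m}$ for which $\lambda f(j)$ is algebraic over $\Fbb$ form a $\Qbb$-subspace. It is proper whenever $f(j)$ has an entry that is transcendental over $\Fbb$. The subspace $\{\lambda:\lambda G=0\}$ is proper as well. Choose $\lambda$ outside these finitely many proper subspaces, and put $\delta\doteq\lambda G\ne0$. Then
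$$\delta v_k=\lambda f(k),\qquad k\in S.$$
In particular, $\delta v_k=0$ on $R\doteq S\setminus\Phi$. As $|R|\ge N-2s$, the relative degree $\tau$ is finite. We show that $N<N_h$ in each of four exhaustive cases.

{\em Case 1: $h\ge m$.} Lemma~\ref{lem:easy}~i) gives $N-s\le q+ms$.

{\em Case 2: $\tau<-h$.} Lemma~\ref{lem:easy}~ii) gives $N-s\le q$.

{\em Case 3: $h<0$ and $\tau\ge-h$, or $h=\tau=0$.} Here $\delta\in\Dc_{-h}$, so $q_{-h}>0$. Proposition~\ref{prop:zeros} gives $N-2s\le q_{-h}-1$.

{\em Case 4: $0\le h<m$ and $h+\eps\ge1$.} By the choice of $\lambda$, the set $P\doteq S\cap\Psi$ meets the hypothesis of Lemma~\ref{lem:count}. Since $S\subseteq R\cup P\cup(\Phi\setminus\Psi)$, \eqref{eq:budget} and \eqref{eq:count} yield
\begin{align*}
N-s&\le q-\eps m+(h+\eps)|\Psi|+|\Phi\setminus\Psi|\\
&\le q+hs+\eps(s-m).
\end{align*}
For $h>0$ this gives $N<N_h$. For $h=0$ we have $\eps=1$, and $N\le q+2s-m<N_0$.

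Each case contradicts $N\ge N_h$, so no such $G$ exists.
\end{proof}

\subsection{Records that are too short}

\begin{proposition}\label{prop:nec}
In each of the following cases there is a fault with preview $h$ and at most $s$ nonzero samples for which the record is almost surely not informative:
\begin{enumerate}[label={\roman*)}]
\item $\rho\le2s$;
\item $N\le q+s$;
\item $h\le0$, $q_{-h}>0$ and $N<q_{-h}+2s$;
\item $h>0$, $N<N_h$, $A$ is cyclic, and $d(0),\dots,d(n+r-2)$ span $\Rbb^r$.
\end{enumerate}
\end{proposition}
\begin{proof}
We exhibit a matrix $G$ as in Lemma~\ref{lem:inf}~ii). The same $G$ works for every initial portion of the record, so in ii)--iv) it is enough to treat the largest $N$. The fault is zero wherever it is not specified.

i) Let $c\ne0$ be such that $cD_p$ has at most $2s$ nonzero entries, and split their positions into two sets of size at most $s$. Take $G=\eone[0\ \ c\ \ 0]$, and $f(k)=\eone c\,d(k)$ on the first set.

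ii) Let $N=q+s$. In the absence of faults, $\det[v_0\ \cdots\ v_{q-1}]$ is a polynomial in $x(0),u(0),\dots,u(q-1)$. If it vanishes identically, take $f=0$ and $G=\eone\delta$, where $\delta$ annihilates $v_0,\dots,v_{q-1}$ and $\|\delta\|=1/2$.

Otherwise, almost surely there is $\delta$ with $\delta v_k=0$ for $k<q-1$ and $\delta v_{q-1}=1$. Take $f(q-1)=\eone$, which leaves $v_0,\dots,v_{q-1}$ unchanged, and $G=\eone\delta$. The first $q$ columns of $F-GV$ are zero. Moreover, $\det(I_m+G_u)=1+\delta_u\eone$ vanishes only if the polynomial vanishes when $u(q-1)$ is replaced by $u(q-1)+\eone$. This event has probability zero.

iii) Put $\ell=-h$, $a=q_\ell-1$ and $N=a+2s$. Choose $\delta\in\Dc_\ell$ with $\|\delta\|=1/2$ and $\delta v_k=0$ for $k<a$, by Gaussian elimination in a fixed basis of $\Dc_\ell$. Take $G=\eone\delta$ and $f(k)=Gv_k$ for $a\le k<a+s$. Only the last $s$ columns of $F-GV$ can be nonzero. For each basis vector $\delta'$, the value $\delta'v_k$ depends only on $x(0)$, on the inputs up to time $k-\ell$ and on the faults before time $k$. By induction on $k$, the fault has preview $h$.

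iv) Fix $e\in\{0,1\}$, and put $b=\min\{h+e,m\}$, $a=q_e-1$ and $N=a+(b+1)s+1$. The larger of these two values of $N$ is $N_h-1$. Let $v^0_k$ denote the values of $v_k$ in the absence of faults, and assume (G1).

Choose by Gaussian elimination $\delta\in\Dc_e$, with one entry equal to $1$, such that $\delta v_k^0=0$ for $k<a$. As $a\ge n+r-1$, the hypothesis on $d$ makes the relative degree of $\delta$ finite. By Lemmas~\ref{lem:ind} and \ref{lem:drop}, these $a$ equations force $t(\Kbb)\ge a$. On the other hand, $t(\Kbb)\le q_e-1=a$. This has two consequences.

First, the numbers $\zeta_k\doteq\delta v_k^0$, $k\ge a$, are linearly independent over $\Kbb(\delta)$, because a relation among them would be a further independent equation.

Second, the $a$ entries of $\delta$ that are not fixed by the normalisation or by $\delta\in\Dc_e$ are algebraically independent over $\Kbb$. Hence the nonzero homogeneous polynomial $\pi$ of Lemma~\ref{lem:wr}, whose coefficients lie in $\Kbb$, does not vanish at $\delta_x$. It follows that
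$$M\doteq\col(\delta_xB,\delta_xAB,\dots,\delta_xA^{b-1}B)$$
is FRR.

We place the faults at the times $k_i=a+(i-1)(b+1)$, $i=1,\dots,s$. Let $g_i\in\Rbb^b$ collect the values that $\delta v_{k_i+1},\dots,\delta v_{k_i+b}$ would take if $f(k_i)$ were zero, and set
$$f(k_i)=-M^\dag g_i.$$
This makes those $b$ values zero. It uses the inputs up to time $k_i+b-e\le k_i+h$, so the fault has preview $h$.

Since $g_1=\col(\zeta_{a+1},\dots,\zeta_{a+b})$ and $M^\dag$ has entries in $\Kbb(\delta)$, the independence of the $\zeta_k$ shows that $\zeta_a$, $f(a)$ and $\zeta_a+\delta_uf(a)$ are all nonzero. So $G\doteq f(a)\delta/\zeta_a$ is nonzero, and $\det(I_m+G_u)=1+\delta_uf(a)/\zeta_a\ne0$. The columns of $F-GV$ vanish except possibly at the $s$ times $k_2,\dots,k_s$ and $N-1$.
\end{proof}

Lemma~\ref{lem:inf} and Propositions~\ref{prop:suff} and \ref{prop:nec} together give the main result.

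\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sys} and \ref{ass:exp} hold, let $s\ge1$ and $h\in\mathbb Z\cup\{\pm\infty\}$, and consider the statements:
\begin{enumerate}[label={\roman*)}]
\item $\rho>2s$ and $N\ge N_h$, with $N_h$ given by \eqref{eq:Nh};
\item for every fault with preview $h$ and at most $s$ nonzero samples in $\Tc$, the record is almost surely informative.
\end{enumerate}
Then i) implies ii). The two are equivalent if $h\le0$. They are equivalent for every $h$ if $A$ is cyclic and $d(0),\dots,d(n+r-2)$ span $\Rbb^r$.
\end{theorem}

\begin{remark}
Suppose that $r=0$, or that any $r$ disturbance samples are linearly independent, as happens almost surely for independent samples with densities. Then $N\ge N_h$ implies $\rho>2s$, and the spanning condition holds. The tolerable fraction of faulty samples, $\lim_{s\to\infty}s/N_h$, is $1/2$ for causal faults. For cyclic $A$ and $h\ge0$ it is
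$$\frac1{\min\{h+2,\ m+1\}}.$$
For $h<0$ it remains $1/2$, unless $r=0$ and the delay $-h$ exceeds the reachability index of $(A,B)$. In that case $q+1$ fault-free samples suffice, however many faulty ones surround them.
\end{remark}

\begin{remark}
No choice of an open-loop test signal avoids the factor $m+1$. Let $A$ be cyclic, $h\ge m-1$ and $N\le(m+1)s$. Take $\delta=[0\ \ 0\ \ \eta]$ with $\pi(\eta)\ne0$. For any $x(0)$, $u$ and $d$, a fault at each multiple of $m+1$ can cancel the next $m$ values of $\delta v_k$, and Lemma~\ref{lem:inf}~ii) applies with $G=\eone\delta$.

The factor does improve if at most $\mu$ actuators fail at a time. Then $ms$ becomes $\mu s$ in Lemma~\ref{lem:easy}~i), the only count used for $h\ge m$. So $\rho>2s$ and $N\ge q+(\mu+1)s+1$ are sufficient for every preview.
\end{remark}

\section{Data-Driven Design}\label{sec:DD}
Let $U_p,X_p,X_f,Y_p,Y_f$ have columns $u(k)$, $x(k)$, $x(k+1)$, $y(k)$, $y(k+1)$, for $k$ in a set $S\subseteq\Tc$. We use the following result from \cite[Sec.~IV]{FV}. If $F_S=0$ and $V_S$ is FRR, a dead-beat UIO-based residual generator that identifies, with one step of delay, every fault occurring after its transient exists if and only if
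\begin{subequations}\label{eq:FV}
\begin{align}
\rank\col(zX_p-X_f,Y_p,U_p)&=q,\quad\forall z\in\mathbb C\setminus\{0\},\\
\rank\col(X_p,Y_f)&=q.
\end{align}
\end{subequations}
In that case Algorithm~1 of \cite{FV} computes one. The result is stated there for consecutive samples. Its proof uses only the rank of $V_S$ and the fact that each column obeys \eqref{eq:sys} with $f=0$, so it holds for any $S$.

It remains to find the fault-free samples. Algorithm~\ref{alg} does so by random sampling, in the manner of \cite{RANSAC}, and \eqref{eq:test} guarantees that it never accepts a wrong set. It does not need to know $h$.

\begin{algorithm}
\caption{Residual generator from a faulty record}\label{alg}
\textbf{Input}: $r$, $s$, $W$ and the recorded outputs;\\
\textbf{Output}: the fault-free times $S$, and a residual generator if one exists.
\begin{enumerate}
\item[\textbf{1.}] Set $J=\emptyset$. Repeat $q$ times: add to $J$ an index drawn uniformly from $\{k\in\Tc:w_k\notin\im W_J\}$.
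\item[\textbf{2.}] Set $S=\{k\in\Tc:w_k\in\im W_J\}$. If $|S|<N-s$, return to Step~1.
\item[\textbf{3.}] Test \eqref{eq:FV} on the samples in $S$. If the test fails, no generator exists. Otherwise, apply Algorithm~1 of \cite{FV} to these samples.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $\rho>2s$ and $N\ge N_h$, and let the fault have preview $h$. For almost every record, Algorithm~\ref{alg} reaches Step~3 with probability one, and it does so with $S=\Tc\setminus\Phi$ and $V_S$ FRR. The expected number of executions of Step~1 is at most
$$(1+s/\beta)^q,\qquad \beta\doteq\min\{N-N_h+2,\ \rho-s\}.$$
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:suff}, $\rank W\ge q$, so Step~1 is well defined. If $|S|\ge N-s$, any $N-s$ columns of $W_S$ have rank at most $q$, and by \eqref{eq:test} they span $\Hc$. Hence $\im W_J=\Hc$, $S=\Tc\setminus\Phi$, and $V_S$ is FRR.

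Suppose that, during Step~1, $J$ consists of fewer than $q$ fault-free times. Take $\delta\ne0$ with $\delta V_J=0$. At least $\beta$ fault-free times have $\delta v_k\ne0$. This follows from Proposition~\ref{prop:zeros} if the relative degree of $\delta$ is finite, and from the definition of $\rho$ otherwise. All these times are eligible for the next draw, against at most $s$ faulty ones. So all $q$ draws are fault-free with probability at least $(\beta/(\beta+s))^q$. In that event $\im W_J=\Hc$, and Step~2 is passed.
\end{proof}

Steps 1 and 2 cost $O(Nq^2)$ arithmetic operations. The expected number of rounds is at most $2^q$ as soon as $N\ge N_h+s$, and it is less than $3$ when $\beta\ge qs$. The historical fault is recovered too, since $f(k)$ is the unique vector for which $\col(u(k)+f(k),x(k),x(k+1))\in\im W_S$.

\begin{example}
We illustrate the role of the preview on two small systems without disturbances, and then return to the plant of \cite{FV}.

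First, let $x(k+1)=u(k)+f(k)$ and $s=1$, so that $N_0=4$ and $N_1=5$. The inputs $2,3,10,7$ and the single fault $f(1)=2$ produce, from $x(0)=1$, the states $1,2,5,10,7$. The same record is generated by
$$x(k+1)=4x(k)-u(k)-f'(k),$$
with the single fault $f'(3)=26$. The true fault has made $(u(2),x(2))$ proportional to $(u(0),x(0))$, which requires knowing $u(2)$ at time $1$.

Next, let $A={\rm diag}(0,1)$, $B=I_2$, $N=30$ and $s=10$. As $N_0=24$, the record is almost surely informative for every causal fault, whereas $N_1=33$. Indeed, let the fault at $k=0,3,\dots,27$ set $x(k+1)=\col(\alpha,-\alpha)$, with $\alpha=u_1(k+1)+u_2(k+1)$. Then $x_1+x_2=0$ at the other twenty sample times, and $A+g[1\ \ 1]$ is compatible with the record for every $g\in\Rbb^2$.

Finally, the plant in the example of \cite{FV} has $n=5$, $m=1$, $r=2$, and satisfies Assumption~\ref{ass:sys}. Its record has $N=149$ samples, with random input and disturbance. If the initial state is random too, up to $70$ of these samples may be faulty, whatever the preview. A causal fault with $71$ nonzero samples can make the record uninformative.
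\end{example}

\section{Concluding remarks}
Under Assumptions~\ref{ass:sys} and \ref{ass:exp}, and for a sufficiently rich disturbance, the historical data need not be fault-free. Each causal fault costs two additional samples, just like an error in a static regression, even though it alters the subsequent states. A fault that anticipates the input can cost up to $m+1$. For systems with several actuators, this quantifies the benefit of generating the test signal online.

The analysis has some limitations. Like \cite{FV}, it relies on exact state measurements and exact rank tests, and it says nothing about conditioning. For $h>0$, if $A$ is not cyclic or the first disturbance samples do not span $\Rbb^r$, we have only shown that $N_h$ is an upper bound. Finally, our bound on the running time near the critical length is exponential in $q$. Robust subspace recovery is hard on worst-case data under a standard complexity hypothesis \cite{Hardt}, and we do not know whether the system dynamics allow a polynomial-time method at length $N_h$.

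\appendix

\begin{lemma}\label{lem:drop}
Let $\Fbb\subseteq\Fbb'$ be subfields of $\Rbb$ and let $\theta$ be a finite real array. Then $t_\theta(\Fbb')\le t_\theta(\Fbb)$. Suppose, in addition, that a vector $\omega$ with entries in $\Fbb'$ is generic over $\Fbb$ and satisfies $M\omega=g$, where $M$ and $g$ have entries in $\Fbb(\theta)$. Then
$$0\le t_\theta(\Fbb')\le t_\theta(\Fbb)-\rank M.$$
\end{lemma}
\begin{proof}
Algebraic independence over $\Fbb'$ implies algebraic independence over $\Fbb$, which gives the first claim. Let $\omega$ have $\nu$ entries. The equations express $\rank M$ of them in terms of the others over $\Fbb(\theta)$, so $t_\omega(\Fbb(\theta))\le\nu-\rank M$. Computing the transcendence degree of $\Fbb(\omega,\theta)$ over $\Fbb$ in two ways gives
$$\nu+t_\theta(\Fbb(\omega))=t_\theta(\Fbb)+t_\omega(\Fbb(\theta)).$$
The result follows, since $\Fbb(\omega)\subseteq\Fbb'$.
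\end{proof}

\begin{lemma}\label{lem:gen}
Let $\Kbb\subset\Rbb$ be a countable field, let $\theta$ be a finite or countable family of random variables, and let $\omega$ be a random vector that has a density and is independent of $\theta$. Then $\omega$ is almost surely generic over $\Kbb(\theta)$.
\end{lemma}
\begin{proof}
If $\omega$ is not generic, clearing denominators gives a polynomial $\varphi$ over $\Kbb$ with $\varphi(\theta,\cdot)\not\equiv0$ and $\varphi(\theta,\omega)=0$. For a fixed $\varphi$ this event has probability zero, by Fubini's theorem and because a nonzero polynomial vanishes on a Lebesgue null set. There are countably many $\varphi$.
\end{proof}

\begin{lemma}\label{lem:wr}
If $A$ is cyclic and $B$ is FCR, the homogeneous polynomial
$$\pi(\eta)\doteq\det\col(\eta B,\eta AB,\dots,\eta A^{m-1}B),\quad\eta\in\Rbb^{1\times n},$$
is not identically zero.
\end{lemma}
\begin{proof}
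As $A$ is cyclic, $(A,\eta_0)$ is observable for some row vector $\eta_0$. Since $B$ is FCR, the $m$ entries of $\sigma\mapsto\eta_0e^{A\sigma}B$ are linearly independent analytic functions. Their Wronskian is therefore not identically zero, and it equals $\pi(\eta_0e^{A\sigma})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bako}
L.~Bako and H.~Ohlsson, ``Analysis of a nonsmooth optimization approach to robust estimation,'' {\em Automatica}, vol.~66, 2016.

\bibitem{Bharti}
A.~Bharti and D.~Pal, ``Data-driven design of deadbeat observers for higher-order LTI systems,'' arXiv:2610.08404, 2026.

\bibitem{Breukelman}
E.~Breukelman, T.~Shinohara, J.~Lee, and H.~Sandberg, ``Data-driven unknown input reconstruction for MIMO systems with convergence guarantees,'' arXiv:2604.08018, 2026.

\bibitem{Dey}
B.K.~Dey, S.~Jaggi, and M.~Langberg, ``Codes against online adversaries: Large alphabets,'' {\em IEEE Trans. Inf. Theory}, vol.~59, 2013.

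\bibitem{Disaro}
G.~Disar\`o and M.E.~Valcher, ``On the equivalence of model-based and data-driven approaches to the design of unknown-input observers,'' {\em IEEE Trans. Autom. Control}, vol.~70, 2025.

\bibitem{FV}
G.~Fattore and M.E.~Valcher, ``A data-driven approach to UIO-based fault diagnosis,'' arXiv:2404.06158, 2024.

\bibitem{Feng}
H.~Feng and J.~Lavaei, ``Learning of dynamical systems under adversarial attacks,'' in {\em Proc. IEEE Conf. Decision and Control}, 2021.

\bibitem{RANSAC}
M.A.~Fischler and R.C.~Bolles, ``Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography,'' {\em Commun. ACM}, vol.~24, 1981.

\bibitem{Hardt}
M.~Hardt and A.~Moitra, ``Algorithms and hardness for robust subspace recovery,'' in {\em Proc. Conf. Learning Theory}, 2013.

\bibitem{Kim}
J.~Kim and J.~Lavaei, ``Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $\ell_1$-norm estimator,'' in {\em Proc. American Control Conf.}, 2025.

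\bibitem{Lang}
S.~Lang, {\em Algebra}, revised 3rd ed. Springer, 2002.

\bibitem{Peregudin}
A.~Peregudin and N.T.~Dinh, ``Minimal experiments for robust stabilization: Information, spectral geometry, and duration,'' arXiv:2610.02187, 2026.

\bibitem{Singleton}
R.C.~Singleton, ``Maximum distance $q$-nary codes,'' {\em IEEE Trans. Inf. Theory}, vol.~10, 1964.

\bibitem{Sontag}
E.D.~Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' {\em J. Nonlinear Sci.}, vol.~12, 2002.

\bibitem{Turan}
M.S.~Turan and G.~Ferrari-Trecate, ``Data-driven unknown-input observers and state estimation,'' {\em IEEE Control Syst. Lett.}, vol.~6, 2022.

\bibitem{vanWaardeOnline}
H.J.~van Waarde, ``Beyond persistent excitation: Online experiment design for data-driven modeling and control,'' {\em IEEE Control Syst. Lett.}, vol.~6, 2022.

\bibitem{Informativity}
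H.J.~van Waarde, J.~Eising, H.L.~Trentelman, and M.K.~Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' {\em IEEE Trans. Autom. Control}, vol.~65, 2020.

\bibitem{Wang}
Y.~Wang, J.~Lu, and D.W.C.~Ho, ``Beyond full row rank: Online input design for data-driven control,'' arXiv:2612.03118, 2026.

\bibitem{Yalcin}
B.~Yalcin, H.~Zhang, J.~Lavaei, and M.~Arcak, ``Exact recovery for system identification with more corrupt data than clean data,'' {\em IEEE Open J. Control Syst.}, vol.~4, 2025.

\bibitem{Yan}
J.~Yan, I.~Markovsky, and J.~Lygeros, ``Secure data reconstruction: A direct data-driven approach,'' {\em IEEE Trans. Autom. Control}, 2025.

\end{thebibliography}

\end{document}
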